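# A Short Proof of Duality for Bregman Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the duality theorem of Della Pietra, Della Pietra and Lafferty for Bregman distances, including the case where the solution lies on the boundary of the domain. The solution is obtained as a limit of quadratically penalized minimizers. The proof needs no constraint qualification and no coercivity assumption, and it uses continuity in only one argument.

**Keywords:** Bregman distance, convex duality, Legendre functions, penalty methods

## I. Introduction

Many estimation problems can be posed in two ways. One can look for the point that is closest to a default model among those that match the data on a set of features. Or one can look for the member of a parametric family that is closest to the data. Maximum entropy and maximum likelihood for exponential models are the best known such pair. Della Pietra, Della Pietra and Lafferty (2001; Proposition 3.2) showed that the two problems have the same solution for a class of Bregman distances, once the parametric family is replaced by its closure. Collins, Schapire and Singer (2002) used instances of this result to analyze boosting and logistic regression, where the optimal parameters may be infinite.

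In this paper we give a simpler proof of the theorem. The original argument, modeled on the one for the Kullback-Leibler divergence in (Della Pietra et al., 1997), minimizes over the closure of the parametric family and differentiates at the minimizer. That point may be on the boundary, so a good deal of preparation is needed. A conjugate function is extended to the boundary. A derivative formula is proved in the interior and carried to the boundary by two uniform convergence arguments. The closure is shown to be invariant under changes of parameter, and coercivity is assumed so that a minimizer exists.

Our proof has none of these steps. We replace the linear constraints by a quadratic penalty. Each penalized minimizer belongs to the parametric family itself, and as the penalty grows these points approach the feasible set. Any limit point therefore lies both in the feasible set and in the closure of the family. The one new fact required is that the extended distance is a closed convex function of its first argument, and this takes a few lines. Apart from textbook facts about convex sets and compactness, the only result quoted in the proof is that the gradient of a Legendre function is a bijection.

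The closest earlier simplification is due to Bauschke (2003), who gave a short proof using the machinery of convex analysis. His result allows cone constraints and general Legendre functions, but it assumes a constraint qualification. Csiszár and Matúš (2012) dispense with the primal constraint qualification for integral functionals by passing to faces of a convex cone. Ji (2022) adapts the original approach to trace functions of Hermitian matrices, under different hypotheses. For exponential families, Dymetman (2026) derives the projection theorems from a single identity, the analogue of our (2.3), and proves existence for interior moments.

The tools we use are not new. The quadratic penalty goes back to Courant (1943), and McShane (1973) used it to prove the Lagrange multiplier rule. In maximum entropy estimation it is known to correspond to a Gaussian prior on the parameters (Chen & Rosenfeld, 2000; Dudík, Phillips & Schapire, 2007). Identity (2.3), and the passage from a common point of the two sets to the full theorem, come from (Della Pietra et al., 2001). We prove both here from weaker assumptions. Our contribution is the existence argument, together with the removal of the boundary calculus that it permits.

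Section 2 states the assumptions and proves two facts about the extended distance. Section 3 proves the theorem. Section 4, which the proof does not rely on, explains why it matters that joint continuity is avoided: taken literally, that assumption forces the domain to be open.

## II. Bregman Distances and Legendre-Bregman Projections

This section fixes notation and establishes all that we will need to know about the boundary of the domain.

### A. Notation and Basic Definitions

Let $\phi:\mathbb{R}^m\to(-\infty,+\infty]$ be a proper convex function that is closed, meaning lower semicontinuous, and let $\Delta=\{p \mid \phi(p)<\infty\}$ be its domain. The function $\phi$ is *Legendre* if it is differentiable and strictly convex on $\operatorname{int}\Delta\neq\emptyset$, and $|\nabla\phi|\to\infty$ along every sequence of interior points that converges to a boundary point. We write $\phi^*$ for its convex conjugate. For $p\in\Delta$, $q\in\operatorname{int}\Delta$ and $v\in\mathbb{R}^m$, the *Bregman distance* and the *Legendre-Bregman projection* are

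$$D(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle, \tag{2.1}$$

$$\mathcal{L}(q,v)=\arg\max_{p\in\Delta}\,\bigl(\langle v,p\rangle-D(p,q)\bigr). \tag{2.2}$$

We quote one result (Rockafellar, 1970; Theorem 26.5): *if $\phi$ is Legendre, then $\nabla\phi$ is a continuous bijection from $\operatorname{int}\Delta$ onto the interior of the domain of $\phi^*$.*

### B. The Continuous Extension

Our assumptions are the following.

**B1.** $\phi$ is Legendre.

**B2.** $\phi^*$ is finite on all of $\mathbb{R}^m$.

**B3.** $D$ has an extension $D:\Delta\times\Delta\to[0,\infty]$ that is continuous in $q$ for each fixed $p$, and vanishes exactly when $p=q$.

**B4.** $\mathcal{L}$ has an extension $\mathcal{L}:\Delta\times\mathbb{R}^m\to\Delta$ that is continuous in $q$ for each fixed $v$, with $\mathcal{L}(q,0)=q$.

Assumptions A1–A5 of Della Pietra et al. (2001) imply these. Their A1 and A2 are B1 and B2. Their A3 and A4 are B3 and B4 with joint continuity in place of continuity in $q$. Their A5, which asks that $D(p,\cdot)$ have bounded level sets for $p\in\Delta\setminus\operatorname{int}\Delta$, will not be used.

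### C. Basic Relations

We assume B1–B4 throughout this subsection. Since $\Delta$ is convex with nonempty interior, each of its points is a limit of interior points. The first relation says that applying $\mathcal{L}$ changes the distance by an affine function.

**Proposition 2.1.** *For each $q\in\Delta$ and $v\in\mathbb{R}^m$ there is a real number $c$ such that*

$$D(p,\mathcal{L}(q,v))=D(p,q)-\langle v,p\rangle+c\qquad\text{for all }p\in\Delta. \tag{2.3}$$

*In particular, $\mathcal{L}(q,v)$ is the only minimizer of $D(\cdot,q)-\langle v,\cdot\rangle$ on $\Delta$.*

*Proof.* First let $q$ be interior. By B1 and B2 there is an interior point $r$ with $\nabla\phi(r)=\nabla\phi(q)+v$. By (2.1), the functions $D(\cdot,r)$ and $D(\cdot,q)-\langle v,\cdot\rangle$ differ by a constant. The first is minimized only at $r$, so $r=\mathcal{L}(q,v)$ and (2.3) holds.

For general $q$, take interior points $q_j\to q$, with constants $c_j$. By B4, $r_j=\mathcal{L}(q_j,v)$ converges to $r=\mathcal{L}(q,v)$. Put $p=q$ and then $p=r$ in the identity for $q_j$. Since $D\ge0$, this gives

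$$\langle v,q\rangle-D(q,q_j)\;\le\;c_j\;\le\;\langle v,r\rangle+D(r,r_j).$$

Both distances tend to zero by B3, so a subsequence of the $c_j$ converges to a real number $c$. For each fixed $p$, the limit of the identity along this subsequence is (2.3). The last assertion follows because $D(\cdot,r)$ vanishes only at $r$. $\square$

The second relation supplies compactness.

**Proposition 2.2.** *Let $q\in\Delta$, and let $h$ equal $D(\cdot,q)$ on $\Delta$ and $+\infty$ elsewhere in $\mathbb{R}^m$. Then $h$ is closed and convex, and $\{h\le\alpha\}$ is compact for every real $\alpha$.*

*Proof.* Take interior points $q_j\to q$. By (2.1), $D(\cdot,q_j)=\phi+a_j$ with $a_j$ affine on $\mathbb{R}^m$. Let $M$ be the set of points at which $a_j$ converges to a finite limit. It contains $q$ and is closed under affine combinations, so it is an affine subspace, and $a=\lim a_j$ is affine on it. By B3, $h=\phi+a$ on $M$ and $h=+\infty$ off $M$. Hence $h$ is closed and convex, because $\phi$ is.

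On the sphere $|x-q|=1$ the function $h$ is positive and lower semicontinuous, so it is at least some $\varepsilon>0$ there. Convexity and $h(q)=0$ then give $h(x)\ge\varepsilon|x-q|$ whenever $|x-q|\ge1$. Thus the level sets are bounded as well as closed. $\square$

## III. Duality

We now state and prove the theorem. Let $F$ be an $m\times n$ matrix whose columns are the features.

**Definition 3.1.** *Given $p_0,q_0\in\Delta$, the feasible set and the projection family are*

$$\mathcal{P}=\{p\in\Delta \mid F^{\top}p=F^{\top}p_0\},\qquad \mathcal{Q}=\{\mathcal{L}(q_0,F\lambda) \mid \lambda\in\mathbb{R}^n\}. \tag{3.1}$$

*We write $\overline{\mathcal{Q}}$ for the set of points of $\Delta$ that lie in the closure of $\mathcal{Q}$.*

Note that $p_0\in\mathcal{P}$ and $q_0\in\mathcal{Q}$. If $\Delta$ is not closed, the closure of $\mathcal{Q}$ in $\mathbb{R}^m$ may also contain points $q\notin\Delta$, at which $D(\cdot,q)$ is undefined. A reader who prefers to keep those points may set $D(\cdot,q)=\infty$ there. This changes nothing below, since (2) then holds trivially at such points and they play no part in (1) or (4).

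**Proposition 3.2.** *Assume B1–B4, and let $p_0,q_0\in\Delta$ satisfy $D(p_0,q_0)<\infty$. There is a point $q_\star\in\Delta$ such that*

1. $q_\star\in\mathcal{P}\cap\overline{\mathcal{Q}}$;
2. $D(p,q)=D(p,q_\star)+D(q_\star,q)$ *for all* $p\in\mathcal{P}$ *and* $q\in\overline{\mathcal{Q}}$;
3. $q_\star$ *minimizes* $D(\cdot,q_0)$ *over* $\mathcal{P}$;
4. $q_\star$ *minimizes* $D(p_0,\cdot)$ *over* $\overline{\mathcal{Q}}$.

*No other point of $\Delta$ has any one of these properties.*

The proof rests on two lemmas. The first constructs $q_\star$ by the penalty method, and the second gives the Pythagorean equality (2).

**Lemma 3.3.** *There is a point $q_\star\in\mathcal{P}\cap\overline{\mathcal{Q}}$ with $D(q_\star,q_0)<\infty$.*

*Proof.* Let $h=D(\cdot,q_0)$, extended as in Proposition 2.2. By that proposition, for each $k=1,2,\dots$ the function

$$G_k(x)=h(x)+\tfrac{k}{2}\,|F^{\top}(x-p_0)|^2 \tag{3.2}$$

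has a minimizer $x_k$, and $G_k(x_k)\le G_k(p_0)=h(p_0)<\infty$. So every $x_k$ lies in the compact set $\{h\le h(p_0)\}\subset\Delta$, and $|F^{\top}(x_k-p_0)|^2\le 2h(p_0)/k$. A subsequence therefore converges to a point $q_\star\in\mathcal{P}$ with $h(q_\star)<\infty$.

It remains to show that $x_k\in\mathcal{Q}$. Let $v=F\lambda$ with $\lambda=kF^{\top}(p_0-x_k)$. For $y\in\Delta$ and $0<t<1$, the convexity of $h$ gives

$$0\le\frac{G_k(x_k+t(y-x_k))-G_k(x_k)}{t}\le h(y)-h(x_k)-\langle v,y-x_k\rangle+\tfrac{kt}{2}\,|F^{\top}(y-x_k)|^2 .$$

Letting $t\to0$ shows that $x_k$ minimizes $h-\langle v,\cdot\rangle$. By Proposition 2.1, $x_k=\mathcal{L}(q_0,F\lambda)\in\mathcal{Q}$. $\square$

**Lemma 3.4.** *The point $q_\star$ of Lemma 3.3 has property (2).*

*Proof.* Fix $p\in\mathcal{P}$ and let $q=\mathcal{L}(q_0,F\lambda)$. Since $\langle F\lambda,p\rangle=\langle F\lambda,q_\star\rangle$, identity (2.3) shows that replacing $q_0$ by $q$ adds the same real number to $D(p,q_0)$ and to $D(q_\star,q_0)$. Hence

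$$D(p,q)+D(q_\star,q_0)=D(p,q_0)+D(q_\star,q). \tag{3.3}$$

Both sides are continuous functions of $q$ with values in $[0,\infty]$, so (3.3) holds for all $q\in\overline{\mathcal{Q}}$. At $q=q_\star$ it reads $D(p,q_0)=D(p,q_\star)+D(q_\star,q_0)$. Substituting this into (3.3) and cancelling the finite term $D(q_\star,q_0)$ gives (2). $\square$

*Proof of Proposition 3.2.* The lemmas give a point $q_\star$ with properties (1) and (2). Two special cases of (2) are

$$D(p,q_0)=D(p,q_\star)+D(q_\star,q_0),\qquad D(p_0,q)=D(p_0,q_\star)+D(q_\star,q),$$

for $p\in\mathcal{P}$ and $q\in\overline{\mathcal{Q}}$. The constants $D(q_\star,q_0)$ and $D(p_0,q_\star)$ are finite, since their sum is $D(p_0,q_0)$. By B3, it follows that $q_\star$ is the unique minimizer in (3) and in (4).

If $z$ has property (1), apply (2) for $q_\star$ with $p=q=z$. If $z$ has property (2), apply that property with $p=q=q_\star$. In either case $D(z,q_\star)+D(q_\star,z)=0$, so $z=q_\star$. $\square$

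## IV. Joint Continuity

Since A1–A5 imply B1–B4, the original theorem is now proved in full. In this section we show that the weaker assumptions are needed to reach the motivating examples.

Take $\phi(p)=\sum_i(p_i\log p_i-p_i)$ on $[0,\infty)^m$. Then

$$D(p,q)=\sum_i\Bigl(p_i\log\frac{p_i}{q_i}-p_i+q_i\Bigr),\qquad \mathcal{L}(q,v)_i=q_ie^{v_i}, \tag{4.1}$$

and B1–B4 hold with the usual conventions at zero. Boundary solutions do occur. With $m=n=1$, $F=1$, $p_0=0$ and $q_0=1$, we have $\mathcal{P}=\{0\}$ and $\mathcal{Q}=(0,\infty)$. But as is well known, this distance is not jointly continuous: $D(t,e^{-1/t})\to1$ as $t\downarrow0$, while $D(0,0)=0$.

The same failure occurs for every Legendre function, at every boundary point that belongs to its domain. To see this, let $b\in\Delta\setminus\operatorname{int}\Delta$ and $z\in\operatorname{int}\Delta$. Set $y_t=b+t(z-b)$, which is interior for $0<t\le1$, and $g(t)=\phi(y_t)$. We use two standard facts about the limit $t\downarrow0$: closedness of $\phi$ gives $g(t)\to g(0)$, and the Legendre property gives $g'(t)\to-\infty$ (Rockafellar, 1970; Corollary 7.5.1 and Lemma 26.2).

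**Proposition 4.1.** *If B1 and B3 hold and $D$ is jointly continuous on $\Delta\times\Delta$, then $\Delta$ is open.*

*Proof.* Otherwise choose $b$ as above, and for small $t>0$ set $s=t-1/g'(t)$. Then $s>t$, and $s\to0$ as $t\downarrow0$. Thus $(y_s,y_t)\to(b,b)$, while

$$D(y_s,y_t)=g(s)-g(t)-g'(t)(s-t)=g(s)-g(t)+1\longrightarrow1 .$$

This contradicts $D(b,b)=0$. $\square$

So under A3, exactly as it is stated in the report of October 2001, every point of $\Delta$ is interior. For that case alone, the classical Lagrange multiplier argument can replace Lemmas 3.3 and 3.4. When $\Delta$ is open,

$$\mathcal{Q}=\{q\in\Delta \mid \nabla\phi(q)-\nabla\phi(q_0)\in\operatorname{range}F\},$$

and $\overline{\mathcal{Q}}=\mathcal{Q}$ because $\nabla\phi$ is continuous. By Proposition 2.2, $D(\cdot,q_0)$ has a minimizer $q_\star$ on $\mathcal{P}$. Its gradient there, $\nabla\phi(q_\star)-\nabla\phi(q_0)$, is orthogonal to $\ker F^{\top}$, so $q_\star\in\mathcal{Q}$. For $p\in\mathcal{P}$ and $q\in\mathcal{Q}$, definition (2.1) then gives

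$$D(p,q)-D(p,q_\star)-D(q_\star,q)=\langle\nabla\phi(q_\star)-\nabla\phi(q),\,p-q_\star\rangle=0. \tag{4.2}$$

This shortcut does not apply to (4.1), where multipliers need not exist. The proof in Section 3 covers both situations.

## V. Conclusion

The duality theorem for Bregman distances follows from two properties of the function $D(\cdot,q_0)$. It is convex with compact level sets, and a Legendre-Bregman projection changes it by an affine function. The first property yields penalized minimizers that accumulate at a feasible point, and the second places them in the projection family and gives the Pythagorean equality. The distance is never differentiated at the boundary. As a result the coercivity assumption can be dropped and joint continuity can be weakened to continuity in one argument, so that the theorem covers the Kullback-Leibler divergence on the closed orthant.
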